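# Lassoing the HAR Model by Backcasting: A Short Proof of Model Selection Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The heterogeneous autoregressive (HAR) model describes log realized variance by an autoregression of order 22. Audrino & Knaus (2012) showed that the lasso, run on a fixed larger number of lags, asymptotically selects exactly these 22 lags if the true model is a causal HAR model with positive coefficients and innovations with a finite fourth moment. Their proof verifies the irrepresentable condition by induction and then appeals to a general selection theorem.

We give a short, self-contained proof that needs neither step. If the last selected lag exceeded 22, replacing it by its backcast would lower the lasso criterion. The proof covers stationary ergodic martingale difference innovations and every penalty with $\sqrt n\ll\lambda_n\ll n$, where $n$ is the sample size. It extends to a growing number $p$ of lags provided that $\sqrt{np}\ll\lambda_n\ll n$.

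**Keywords:** Heterogeneous Autoregressive Model, Lasso, Sign Consistency, Backcasting

**JEL Classification:** C22, C52, C58

## 1 Introduction

Risk measurement and portfolio choice both depend on forecasts of volatility. Since the work of Andersen, Bollerslev, Diebold & Labys (2001) and Barndorff-Nielsen & Shephard (2002), daily variance has been measured from intraday returns and then modeled as an observed time series. A standard model for this series is Corsi's (2009) HAR model, which predicts it from its daily, weekly and monthly averages.

Whether the data support this choice of lags is a question of model selection. Audrino & Knaus (2012, 2016) examined it with Tibshirani's (1996) lasso and found that the lags selected on stock data differ from those of the HAR model. This counts as evidence against the model because of their main theorem, by which the lasso would asymptotically find the right lags if the model were true. The result is Theorem 2 of the 2012 working paper, to which all our comparisons refer.

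Their proof passes through the irrepresentable condition of Zhao & Yu (2006). So do the general selection results for dependent data of Nardi & Rinaldo (2011) and Han & Tsay (2017), which take such a condition as an assumption. Kazemipour, Miran, Pal, Babadi & Wu (2016) study autoregressions whose coefficients have absolute sum below one, as the HAR coefficients do, and bound the estimation error of the lasso.

The contribution of this paper is a direct proof of the theorem of Audrino & Knaus. We look only at the last lag that the lasso selects. If it lies beyond 22, we pass its coefficient on to the 22 lags next to it, in the proportions given by the HAR coefficients. These sum to less than one, so the penalty falls. The fit can deteriorate only through sampling error, which is of smaller order. The argument involves no induction, no subgradient conditions and no matrix inverse, and the ergodic theorem is the only limit theorem it uses.

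Section 2 sets up the model and the estimator, recalls the earlier proof and states the result. Section 3 concludes. Appendix A contains the proof, and Appendix B treats variations of the assumptions.

## 2 Theoretical Foundation

### 2.1 The HAR Model

Let $x_t$ be the log realized variance on day $t$. The HAR model is

$$
x_t=c+\beta^{(d)}x_{t-1}+\frac{\beta^{(w)}}{5}\sum_{k=1}^{5}x_{t-k}+\frac{\beta^{(m)}}{22}\sum_{k=1}^{22}x_{t-k}+\omega_t ,\tag{1}
$$

where, as in Audrino & Knaus (2012), $\beta^{(d)},\beta^{(w)},\beta^{(m)}>0$. Collecting terms gives

$$
x_t=c+\sum_{k=1}^{22}\phi_kx_{t-k}+\omega_t,\qquad \phi_1,\dots,\phi_{22}>0 .\tag{2}
$$

We put $\phi_k=0$ for $k>22$.

The innovations $\omega_t$ form a strictly stationary and ergodic martingale difference sequence with variance $\sigma^2>0$. This includes independent, identically distributed (i.i.d.) innovations with mean zero, and it allows for conditional heteroscedasticity.

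The model is *causal* if $1-\sum_k\phi_kz^k$ has no zero with $|z|\le1$. In that case $x_t=\mu+\sum_{j\ge0}\psi_j\omega_{t-j}$ with $\sum_j|\psi_j|<\infty$ (Brockwell & Davis 1991, Theorem 3.1.1). Hence $x_t$ is stationary and ergodic, and it has a finite fourth moment if $\omega_t$ does. The polynomial equals one at $z=0$ and has no zero in $[0,1]$, so it is positive at $z=1$. Therefore

$$
\rho:=\sum_{k=1}^{22}\phi_k<1 .\tag{3}
$$

### 2.2 The lasso as a selection device

Let $p\ge22$ and suppose that $x_{1-p},\dots,x_n$ are observed. A lasso estimate $\hat\phi\in\mathbb R^p$ is the slope part of any minimizer of

$$
\sum_{t=1}^n\Big(x_t-a-\sum_{j=1}^pb_jx_{t-j}\Big)^2+\lambda_n\|b\|_1\tag{4}
$$

over $a\in\mathbb R$ and $b\in\mathbb R^p$, where $\lambda_n>0$ and $\|b\|_1=\sum_j|b_j|$.

**Definition 1.** *The lasso is* model selection consistent *if, with probability tending to one, every lasso estimate satisfies $\operatorname{sgn}\hat\phi_j=\operatorname{sgn}\phi_j$ for $j=1,\dots,p$.*

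The established route to this property runs as follows. Write $S=\{1,\dots,22\}$ and $S^c=\{23,\dots,p\}$, and let $\Gamma$ be the covariance matrix of the lags. Audrino & Knaus (2012, Lemma 1) prove that $\|\Gamma_{S^cS}\Gamma_{SS}^{-1}\|_\infty<1$. They do so by reversing time, reading the rows of this matrix as multi-step forecast coefficients, and inducting on the horizon. They then transfer the bound to sample moments and check the hypotheses of a theorem of Zhao & Yu (2006). That theorem is in turn proved by solving the optimality conditions on $S$ and verifying them on $S^c$. It is formulated for a given design, whereas here the regressors depend on past errors. We use none of these results.

### 2.3 Lassoing the HAR model by backcasting

**Theorem 1** (Audrino & Knaus 2012, Theorem 2). *Let $x_t$ follow the causal HAR model of Section 2.1 with $\mathrm E\,\omega_t^4<\infty$, and let $p$ be fixed. If*

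$$
\lambda_n/n\to0\qquad\text{and}\qquad\lambda_n/\sqrt n\to\infty,
$$

*then the lasso is model selection consistent.*

The original proof requires $\lambda_n/n\to0$ and $\lambda_n/n^{(1+\eta)/2}\to\infty$ for some $\eta\in[0,1)$. All such penalties are covered.

The idea is that autocovariances do not change when time is reversed. For $m>22$, the *backcast* $\sum_k\phi_kx_{t-m+k}$ therefore predicts $x_{t-m}$ with an error that is uncorrelated with all later observations. If $m$ is the last selected lag, then the response and all other selected regressors are later observations. In the population, replacing lag $m$ by its backcast thus merely removes noise from the fit, while it saves a fraction $1-\rho$ of the penalty on that lag.

Several ingredients are borrowed. Backward prediction is classical, and both time reversal and the margin $1-\rho$ appear in the proof of Audrino & Knaus. The principle that a regressor is discarded when others can represent it at a lower $\ell_1$ cost underlies Tropp's (2004, 2006) exact recovery condition. Our first step is the usual basic inequality (Bühlmann & van de Geer 2011, Chapter 6), and we bound the noise by a martingale second moment, as Nardi & Rinaldo (2011) do. What we have not seen elsewhere is the exchange of only the last selected lag against its neighbors. It removes the need to regress the inactive lags on the active ones.

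The same argument gives somewhat more.

**Corollary 1.** *Theorem 1 remains valid under either or both of the following changes.*

*(i) The innovations are i.i.d. with mean zero and finite positive variance, and no fourth moment is assumed.*

*(ii) The number of lags $p=p_n\ge22$ depends on $n$, with $\lambda_n/n\to0$ and $\lambda_n/\sqrt{np_n}\to\infty$.*

The rate in (ii) corresponds to a condition of Nardi & Rinaldo (2011, Theorem 3.1). It can be met whenever $p_n/n\to0$, for instance by $\lambda_n=n^{3/4}p_n^{1/4}$. We prove Theorem 1 in Appendix A and Corollary 1 in Appendix B.

## 3 Conclusions and Further Research

Model selection consistency of the lasso in the causal HAR model with positive coefficients follows from two comparisons of the criterion. A comparison with the true coefficients bounds the estimate. A comparison with the estimate whose last lag has been backcast excludes every lag beyond 22.

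The exchange says nothing about zero coefficients below the true order, which do not occur in this model but matter for sparse autoregressions in general. Nor do we treat penalties chosen by cross-validation. It would be interesting to know whether similarly direct arguments are available in these cases.

## References

Andersen, T. G., Bollerslev, T., Diebold, F. X. & Labys, P. (2001), 'The Distribution of Realized Exchange Rate Volatility', *Journal of the American Statistical Association* **96**(453), 42–55.

Audrino, F. & Knaus, S. D. (2012), 'Lassoing the HAR Model: A Model Selection Perspective on Realized Volatility Dynamics', Discussion Paper 2012-24, University of St. Gallen.

Audrino, F. & Knaus, S. D. (2016), 'Lassoing the HAR Model: A Model Selection Perspective on Realized Volatility Dynamics', *Econometric Reviews* **35**(8–10), 1485–1521.

Barndorff-Nielsen, O. E. & Shephard, N. (2002), 'Econometric Analysis of Realized Volatility and its Use in Estimating Stochastic Volatility Models', *Journal of the Royal Statistical Society, Series B* **64**(2), 253–280.

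Brockwell, P. J. & Davis, R. A. (1991), *Time Series: Theory and Methods*, 2nd edn, Springer.

Bühlmann, P. & van de Geer, S. (2011), *Statistics for High-Dimensional Data*, Springer.

Corsi, F. (2009), 'A Simple Approximate Long-Memory Model of Realized Volatility', *Journal of Financial Econometrics* **7**(2), 174–196.

Han, Y. & Tsay, R. S. (2017), 'High-dimensional Linear Regression for Dependent Observations with Application to Nowcasting', arXiv:1706.07899.

Kazemipour, A., Miran, S., Pal, P., Babadi, B. & Wu, M. (2016), 'Sampling Requirements for Stable Autoregressive Estimation', arXiv:1605.01436.

Nardi, Y. & Rinaldo, A. (2011), 'Autoregressive Process Modeling via the Lasso Procedure', *Journal of Multivariate Analysis* **102**(3), 528–549. Cited from arXiv:0805.1179.

Tibshirani, R. (1996), 'Regression Shrinkage and Selection via the Lasso', *Journal of the Royal Statistical Society, Series B* **58**(1), 267–288.

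Tropp, J. A. (2004), 'Greed is Good: Algorithmic Results for Sparse Approximation', *IEEE Transactions on Information Theory* **50**(10), 2231–2242.

Tropp, J. A. (2006), 'Just Relax: Convex Programming Methods for Identifying Sparse Signals in Noise', *IEEE Transactions on Information Theory* **52**(3), 1030–1051.

Zhao, P. & Yu, B. (2006), 'On Model Selection Consistency of Lasso', *Journal of Machine Learning Research* **7**, 2541–2563.

## A Proof of Theorem 1

We first show in Lemma 1 that forecast errors are nearly orthogonal to earlier observations, and backcast errors to later ones. The theorem then follows by comparing values of the criterion.

For $0\le j\le p$, let $\bar x_j=n^{-1}\sum_{t=1}^nx_{t-j}$ and $X_j=(x_{t-j}-\bar x_j)_{t=1}^n\in\mathbb R^n$. Write $Xb=\sum_{j=1}^pb_jX_j$ and $\lambda=\lambda_n$. Minimizing (4) over the intercept leaves

$$
Q(b)=\|X_0-Xb\|^2+\lambda\|b\|_1 ,
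$$

where $\|\cdot\|$ is the Euclidean norm. The forecast and backcast errors are

$$
W=X_0-\sum_{k=1}^{22}\phi_kX_k,\qquad V_m=X_m-\sum_{k=1}^{22}\phi_kX_{m-k}\quad(22<m\le p).
$$

Let $D$ be the largest of the numbers $|\langle W,X_j\rangle|$ with $1\le j\le p$ and $|\langle V_m,X_j\rangle|$ with $22<m\le p$, $0\le j<m$.

**Lemma 1.** *Under the assumptions of Theorem 1, $D=O_P(\sqrt n)$.*

*Proof.* By (2), $W$ is the vector of centered innovations. So for $j\ge1$,

$$
\langle W,X_j\rangle=\sum_{t=1}^n\omega_tx_{t-j}-\bar x_j\sum_{t=1}^n\omega_t .\tag{5}
$$

Both sums consist of martingale differences of bounded variance, since $\mathrm E\,\omega_t^2x_{t-j}^2\le(\mathrm E\,\omega_t^4\,\mathrm E\,x_t^4)^{1/2}$. As $\bar x_j=O_P(1)$, Chebyshev's inequality shows that (5) is $O_P(\sqrt n)$.

Next, $\langle X_i,X_j\rangle=\sum_{t=1}^nx_{t-i}x_{t-j}-n\bar x_i\bar x_j$. Shifting $t$ by $\min(i,j)$ adds or removes at most $2p$ terms. It therefore changes the sum by $O_P(1)$ and each mean by $O_P(1/n)$, so that

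$$
\langle X_i,X_j\rangle=\langle X_0,X_{|i-j|}\rangle+O_P(1).\tag{6}
$$

In particular, replacing $(i,j)$ by $(m-i,m-j)$ changes the inner product by $O_P(1)$. Applying this to each term of $V_m$ gives

$$
\langle V_m,X_j\rangle=\langle W,X_{m-j}\rangle+O_P(1).\tag{7}
$$

For $j<m$ this is $O_P(\sqrt n)$ by the first part. $\square$

*Proof of Theorem 1.* By Lemma 1, (3) and $\lambda/\sqrt n\to\infty$, the event

$$
4D<(1-\rho)\lambda\tag{8}
$$

has probability tending to one. We work on this event. Let $\hat\phi$ be any minimizer of $Q$ and put $\delta=\hat\phi-\phi$.

*Step 1: The estimate is bounded.* We have $X_0-X\hat\phi=W-X\delta$ and $|\langle W,X\delta\rangle|\le D(\|\hat\phi\|_1+\rho)$. Expanding $Q(\hat\phi)\le Q(\phi)$ and then using (8) gives

$$
\|X\delta\|^2+(\lambda-2D)\|\hat\phi\|_1\le\rho(\lambda+2D)\le\lambda-2D .
$$

Since $\lambda-2D>0$, it follows that

$$
\|\hat\phi\|_1\le1\qquad\text{and}\qquad\|X\delta\|^2\le\lambda .\tag{9}
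$$

*Step 2: No lag beyond 22 is selected.* Suppose that the last selected lag is $m>22$, with coefficient $s=\hat\phi_m\ne0$. Define $b$ from $\hat\phi$ by setting coordinate $m$ to zero and adding $s\phi_k$ to coordinate $m-k$ for $k=1,\dots,22$. Then

$$
X\hat\phi=Xb+sV_m,\qquad\|b\|_1\le\|\hat\phi\|_1-(1-\rho)|s| .
$$

The residual $R=X_0-Xb$ is a linear combination of $X_0,\dots,X_{m-1}$, so $|\langle V_m,R\rangle|\le D(1+\|b\|_1)\le2D$ by (9). Hence

$$
\begin{aligned}
Q(\hat\phi)-Q(b)&=s^2\|V_m\|^2-2s\langle V_m,R\rangle+\lambda\big(\|\hat\phi\|_1-\|b\|_1\big)\\
&\ge|s|\big((1-\rho)\lambda-4D\big)>0 .
\end{aligned}
$$

This contradicts the minimality of $\hat\phi$.

*Step 3: The first 22 coefficients are positive.* By the ergodic theorem, the matrix $(\langle X_i,X_j\rangle/n)_{1\le i,j\le22}$ converges almost surely to the covariance matrix of $x_{t-1},\dots,x_{t-22}$. The limit is positive definite. Indeed, if $u_i$ is the first nonzero entry of a vector $u$, then $\sum_ju_jx_{t-j}$ is $u_i\omega_{t-i}$ plus a function of earlier innovations, and so has variance at least $u_i^2\sigma^2$.

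Thus, for some constant $\kappa>0$, the smallest eigenvalue of the sample matrix exceeds $\kappa$ with probability tending to one. By Step 2, $\delta$ vanishes beyond lag 22, so (9) gives $\kappa\|\delta\|^2\le\lambda/n$. Since $\lambda/n\to0$ and $\phi_1,\dots,\phi_{22}>0$, we obtain $\hat\phi_1,\dots,\hat\phi_{22}>0$ for all large $n$ on these events. $\square$

## B Robustness

Nothing in this appendix is needed for Theorem 1.

*Proof of Corollary 1.* (i) The fourth moment served only to bound $\mathrm E\,\omega_t^2x_{t-j}^2$ uniformly in $j\ge1$. Under independence this expectation equals $\sigma^2\mathrm E\,x_t^2$.

(ii) Steps 1 to 3 depend on $p$ only through (8), so it suffices to show that $D=O_P(\sqrt{np})$. The assumptions imply $p\le n$ for large $n$. Put

$$
T=\sum_{t=1-p}^{0}(1+x_t^2)+\sum_{t=n-p+1}^{n}(1+x_t^2)=O_P(p).
$$

Then $|\bar x_j-\bar x_0|\le T/n$ for all $j\le p$, and hence $M=\max_j|\bar x_j|=O_P(1)$. Moreover,

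$$
\mathrm E\max_{1\le j\le p}\Big(\sum_{t=1}^n\omega_tx_{t-j}\Big)^2\le\sum_{j=1}^p\sum_{t=1}^n\mathrm E\,\omega_t^2x_{t-j}^2=O(np).
$$

So (5) is $O_P(\sqrt{np})$ uniformly in $j$.

For $0\le i\le j\le p$ and $h=j-i$, we have

$$
\sum_{t=1}^nx_{t-i}x_{t-j}-\sum_{t=1}^nx_tx_{t-h}=\sum_{t=1-i}^{0}x_tx_{t-h}-\sum_{t=n-i+1}^{n}x_tx_{t-h}.
$$

All indices on the right occur in $T$, so the right side is at most $T$ in absolute value by the Cauchy–Schwarz inequality. Also $n|\bar x_i\bar x_j-\bar x_0\bar x_h|\le3MT$. The remainders in (6) and (7) are therefore uniformly $O_P(p)$, and $p\le\sqrt{np}$. $\square$

Finally, we keep $p$ fixed and check that Theorem 1 does not depend on how the lasso is set up.

*Standardized predictors.* Standardizing amounts to using the penalty $\lambda_n\sum_jw_j|b_j|$ with $w_j=\|X_j\|/\sqrt n$. All $w_j$ converge almost surely to the same positive constant. Put $\lambda=\lambda_n\min_jw_j$ and $r=\rho\max_jw_j/\min_jw_j$, so that $r\to\rho$. The new penalty is at least $\lambda\|b\|_1$ at every $b$ and at most $\lambda r$ at $\phi$. It falls by at least $\lambda(1-r)|s|$ in the exchange of Step 2. Steps 1 to 3 therefore apply on the event $4D<(1-r)\lambda$, whose probability tends to one.

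*No intercept.* If $c=0$ and no intercept is fitted, the proof applies with all sample means replaced by zero.

*Gaps among the inactive lags.* Suppose that only some of the lags $23,\dots,p$ are offered to the lasso. With probability tending to one, the minimizers of the full problem are supported on $\{1,\dots,22\}$. They are then feasible for the restricted problem, so the two problems have the same minimizers.
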